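\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\R{{\mathbb R}}
\def\dist{{\rm dist}}
\def\GP{{sGP$_{ls}$}}
\def\T{{\mathcal T}}
\def\J{{\mathcal J}}

\title{Convex sets on which the subgradient projection method for maximum feasible subsystems does not converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye and Pong approach the maximum feasible subsystem problem by minimizing $\sum_{i=1}^m\psi(d_{D_i}^2)$ over a set $C\subseteq\R^n$, where $\psi$ is a concave penalty. Their proof that the iterates converge uses a Kurdyka-{\L}ojasiewicz assumption, even when all the sets are convex. We show that, for convex sets, this assumption can be dropped if and only if $r\mapsto\psi(r^2)$ is convex, a property that approximations of the $\ell_0$ norm eventually lose. For the penalty $\log(1+s/\epsilon)$ and any given upper bound on the stepsizes, we construct a rectangle $C$ and two compact convex sets in $\R^3$ on which the method fails to converge for {\em every} $\epsilon\in(0,1)$ and {\em every} initial point that is not already a minimizer. When $C=\R^n$, convergence holds for all convex instances and all penalties in the class of Ye and Pong exactly when $n=1$ or $m\le2$. Finally, for each logarithmic penalty we give a planar convex instance whose iterates alternate forever between solving the maximum feasible subsystem problem and violating every constraint.
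\end{abstract}

\section{Introduction}

Given nonempty closed sets $C,D_1,\ldots,D_m\subseteq\R^n$, the maximum feasible subsystem problem with respect to $C$ (MFS$_C$) asks for a point of $C$ that lies in as many of the $D_i$ as possible. Ye and Pong \cite{YP} replace the number of violated constraints by a concave penalty and solve a sequence of problems
\begin{equation}\label{P}
\min_{x\in C}\ \Psi(x):=\sum_{i=1}^m\psi(d_{D_i}^2(x)).
\end{equation}
Their experiments use $\psi_\epsilon(s):=\log(1+s/\epsilon)$ with decreasing $\epsilon\in(0,1)$. Each problem \eqref{P} is solved by a subgradient projection method with linesearch, called \GP{}. Under a condition on horizon cones, its iterates cluster at stationary points \cite[Theorem~4.3]{YP}. For convex $D_i$ and monotone linesearch, the whole sequence converges if the objective is in addition a Kurdyka-{\L}ojasiewicz (KL) function \cite[Theorem~5.1]{YP}.

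There is reason to suspect that the KL assumption is superfluous when all the sets are convex. The method is then a reweighted form of averaged projections, and each iteration is a gradient projection step for a convex function $\sum_iw_id_{D_i}^2$. With fixed weights the iterates converge, however irregular the convex sets may be.

The counterexamples that we know of do not decide the matter. Gradient trajectories of smooth functions may have a continuum of cluster points \cite{PdM,AMA}; a version in which the trajectory zigzags toward a segment, as ours will, appears in \cite{APPS}. Bolte and Pauwels \cite{BP} constructed smooth convex functions on which exact linesearch, block coordinate descent and Bregman descent fail to converge. The objectives in these works are not required to have the form \eqref{P}. For projection methods, Bauschke and Noll \cite{BN} obtained nonconvergent alternating projections, using nonconvex sets. The closest example is that of Cominetti, Roshchina and Williamson \cite{CRW}. They disproved De Pierro's conjecture on under-relaxed cyclic projections with two parallel segments and a convex body in $\R^3$ whose boundary carries a zigzag, and our example in Section~\ref{sec61} has the same layout. Their oscillation is driven by a relaxation parameter that tends to zero, and their iteration converges when that parameter is fixed. The recent counterexamples for variable smoothing in \cite{Tao} also involve a vanishing parameter.

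In this paper, we show that concave reweighting alone destroys convergence, with a fixed objective and stepsizes bounded away from zero. For convex sets, the KL assumption can be removed if and only if $r\mapsto\psi(r^2)$ is convex (Theorem~\ref{thm:penalty}). For the logarithmic penalties, a single instance with $m=2$ and $n=3$ defeats all $\epsilon\in(0,1)$ and all nonoptimal initial points, and it also defeats the outer scheme that drives $\epsilon$ to zero (Theorem~\ref{thm:universal}). When $C=\R^n$, the assumption can be removed for all admissible penalties if and only if $n=1$ or $m\le2$ (Theorem~\ref{thm:size}). We also show that the failure can affect the subsystem that the method returns (Corollary~\ref{cor:mfs}).

Our instances depend on the upper bound $\alpha_{\max}$ for the stepsizes, which is arbitrary. They do not depend on any other parameter of \GP{} or on the rule for choosing trial stepsizes. For $C=\R^n$ and a {\em prescribed} smooth penalty such as $\psi_\epsilon$, we settle every pair $(n,m)$ except $(2,3)$: our example with three sets in the plane uses a penalty built for the purpose.

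Section~\ref{sec2} recalls the method and gives two preparatory lemmas. The positive results are in Section~\ref{sec3}. Section~\ref{sec4} isolates the mechanism behind our examples, which we realize with a constraint in Section~\ref{sec5} and with $C=\R^n$ in Section~\ref{sec6}.

\section{Notation and preliminaries}\label{sec2}

We write $d_D$, $P_D$, $N_D$ and $D^\infty$ for the distance function, projection, normal cone and horizon cone of a closed convex set $D$, and we abbreviate $d_i:=d_{D_i}$ and $P_i:=P_{D_i}$. Closed balls are denoted by ${\bf B}(x,r)$, and $[s]_+:=\max\{s,0\}$. Variables used as subscripts indicate partial derivatives, and smooth means $C^\infty$.

As in \cite{YP}, $\Theta$ is the class of level-bounded concave functions $\psi:\R_+\to\R_+$ with $\psi(0)=0$ whose derivative (one-sided at $0$) exists and is positive and Lipschitz on $\R_+$. With $\psi\in\Theta$ we always associate
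\[
\phi(r):=\psi(r^2),\qquad\text{so that}\qquad\Psi=\sum_{i=1}^m\phi(d_i).
\]
A {\em convex instance} consists of nonempty closed convex sets $C,D_1,\ldots,D_m$ with $C^\infty\cap\bigcap_iD_i^\infty=\{0\}$. The last condition holds if one of the sets is bounded. For a convex instance, the gradient $\nabla\Psi(x)=2\sum_i\psi'(d_i^2(x))(x-P_ix)$ is locally Lipschitz, and $x\in C$ is {\em stationary} if $-\nabla\Psi(x)\in N_C(x)$.

The method \GP{} has parameters $0<\alpha_{\min}<\alpha_{\max}$, $\sigma>0$ and an integer $M\ge0$, and it starts from some $x^0\in C$. At iteration $t$ it picks any trial stepsize in $[\alpha_{\min},\alpha_{\max}]$ and reduces it by a fixed factor until it reaches an $\alpha_t$ for which
\begin{equation}\label{alg}
x^{t+1}:=P_C(x^t-\alpha_t\nabla\Psi(x^t))\quad\text{satisfies}\quad\Psi(x^{t+1})\le\bar\Psi_t-\frac\sigma2\Delta_t^2.
\end{equation}
Here $\bar\Psi_t:=\max_{[t-M]_+\le j\le t}\Psi(x^j)$ and $\Delta_t:=\|x^{t+1}-x^t\|$. Note that $\{\bar\Psi_t\}$ is nonincreasing, so that $\Psi(x^t)\le\Psi(x^0)$.

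{\em Throughout the paper, $\alpha_{\max}>0$ is arbitrary but fixed.} A {\em run} is any sequence $\{x^t\}$ generated in this way, with any values of the other parameters and any trial stepsizes. We use the following result.

\begin{theorem}[{\cite[Theorem~4.3]{YP}}]\label{thm:YP}
For $\psi\in\Theta$, every run on a convex instance is bounded and satisfies $\inf_t\alpha_t>0$ and $\Delta_t\to0$. All its cluster points are stationary.
\end{theorem}

For convex instances, the relation $\Delta_t\to0$ can be strengthened, even when $M>0$. The second half of the proof is the usual block argument for nonmonotone linesearch \cite{GLL}.

\begin{lemma}\label{lem:sum}
In the setting of Theorem~\ref{thm:YP}, we have $\sum_t\Delta_t^2<\infty$.
\end{lemma}
\begin{proof}
The vector $\zeta:=(x^t-x^{t+1})/\alpha_t-\nabla\Psi(x^t)$ lies in $N_C(x^{t+1})$, so $x^{t+1}=P_C(x^{t+1}+\alpha_{t+1}\zeta)$. Since $P_C$ is nonexpansive, Theorem~\ref{thm:YP} gives a constant $c$ such that
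\begin{equation}\label{growth}
\Delta_{t+1}\le\alpha_{t+1}\|\zeta+\nabla\Psi(x^{t+1})\|\le c\Delta_t\quad\text{for all }t.
\end{equation}
For $k\ge0$, choose $t_k\in[k(M+1),k(M+1)+M]$ with $\Psi(x^{t_k+1})=\bar\Psi_{(k+1)(M+1)}$. By \eqref{alg}, $\frac\sigma2\Delta_{t_k}^2\le\bar\Psi_{k(M+1)}-\bar\Psi_{(k+1)(M+1)}$, and hence $\sum_k\Delta_{t_k}^2<\infty$. The claim follows from \eqref{growth} because $t_{k+1}-t_k\le2M+1$.
\end{proof}

We will specify a convex set by the values of its distance function on a hyperplane. The next lemma makes this possible.

\begin{lemma}[{\bf Prescribing a distance function}]\label{lem:real}
Let $V\subseteq\R^{n-1}$ be open and convex, let $K\subset V$ be nonempty and compact, and let $r,L>0$ and $a\in\R^{n-1}$ satisfy $Lr<1-\|a\|^2$. Then there are a compact neighborhood $U\subset V$ of $K$ and an open neighborhood $\mathcal N$ of $K\times\{0\}$ with the following property.

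Let $f:V\to\R$ be any convex function with $L$-Lipschitz gradient such that $f=r$ and $\nabla f=a$ on $K$, and put $h:=\sqrt{1-\|\nabla f\|^2}$ on $U$. For $(y,w)\in\mathcal N$, there is a unique $y'\in U$ with
\begin{equation}\label{foot}
y=y'+w\nabla f(y')/h(y').
\end{equation}
Moreover, there is a compact convex set $D\subset\R^n$ such that, on $\mathcal N$,
\begin{equation}\label{dD}
d_D(y,w)=f(y')+w/h(y')>0,\qquad\nabla d_D(y,w)=(\nabla f(y'),h(y')).
\end{equation}
In particular, $d_D(y,0)=f(y)$, and $d_D$ is smooth on $\mathcal N$ if $f$ is smooth.
\end{lemma}
\begin{proof}
Choose $\theta>\|a\|$ with $Lr<1-\theta^2$. If $U$ is small enough, then every $f$ as in the statement satisfies $\|\nabla f\|\le\theta$ and $r/2\le f\le(1-\theta^2)/L$ on $U$, and
\[
y'':=y'-(\nabla f(y')-\nabla f(y))/L\in V\quad\text{for all }y,y'\in U.
\]
Define $\nu(y):=(\nabla f(y),h(y))$ and $\pi(y):=(y,0)-f(y)\nu(y)$, and let $D$ be the convex hull of $\pi(U)$.

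We bound $f(y'')$ from below by convexity at $y$, and from above by the descent lemma at $y'$. This gives the first, standard, inequality in
\begin{align*}
f(y')-f(y)-\langle\nabla f(y),y'-y\rangle&\ge\frac1{2L}\|\nabla f(y')-\nabla f(y)\|^2\ge\frac{1-\theta^2}{2L}\|\nu(y')-\nu(y)\|^2\\
&\ge f(y')\,(1-\langle\nu(y),\nu(y')\rangle).
\end{align*}
The second inequality holds because $g\mapsto(g,\sqrt{1-\|g\|^2})$ is $(1-\theta^2)^{-1/2}$-Lipschitz on ${\bf B}(0,\theta)$. Rearranging, we obtain $\langle\nu(y),\pi(y')-\pi(y)\rangle\le0$. Thus the unit vector $\nu(y)$ is normal to $D$ at $\pi(y)$, and for $s>0$ we have $d_D=s$ and $\nabla d_D=\nu(y)$ at $\pi(y)+s\nu(y)$.

Finally, choose $\mathcal N$, independently of $f$, so that $|w|/\sqrt{1-\theta^2}<r/2$ and $y'\mapsto y-w\nabla f(y')/h(y')$ is a $\frac12$-contraction of $U$ into its interior whenever $(y,w)\in\mathcal N$. Its fixed point solves \eqref{foot} and satisfies $(y,w)=\pi(y')+(f(y')+w/h(y'))\nu(y')$, which proves \eqref{dD}. Smoothness follows from the implicit function theorem.
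\end{proof}

\section{Sequential convergence without KL assumptions}\label{sec3}

We first collect the cases in which no counterexample exists. Parts (a)--(c) below follow from Lemma~\ref{lem:sum} and standard arguments. Part (d) is more delicate, because $\Psi$ can be nonconvex and its stationary set can be disconnected.

\begin{theorem}\label{thm:pos}
Let $\psi\in\Theta$. Every run on a convex instance converges in each of the following cases:
\begin{enumerate}[\rm(a)]
\item $\phi$ is convex;
\item $d_1,\ldots,d_m$ have a common minimizer over $C$, which holds if $m=1$ or if $C\cap\bigcap_iD_i\ne\emptyset$;
\item $n=1$;
\item $m=2$ and $C=\R^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bar x$ be a cluster point. Since it is stationary, it minimizes the convex function $\sum_i\psi'(d_i^2(\bar x))d_i^2$ over $C$. In particular, the minimizer in (b) exists when $m=1$.

(a), (b) The projection inequality yields
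\[
\|x^{t+1}-\bar x\|^2\le\|x^t-\bar x\|^2+2\alpha_t\langle\nabla\Psi(x^t),\bar x-x^{t+1}\rangle.
\]
If a convex function $h$ with locally Lipschitz gradient is minimized over $C$ at $\bar x$, then
\[
\langle\nabla h(x^t),\bar x-x^{t+1}\rangle\le h(\bar x)-h(x^{t+1})+c\Delta_t^2\le c\Delta_t^2
\]
for some constant $c$. This applies to $h=\Psi$ in case (a). In case (b), $\bar x$ must be a common minimizer, so it applies to each $h=d_i^2$; here $\nabla\Psi(x^t)$ is a combination of the $\nabla d_i^2(x^t)$ with bounded positive weights. In both cases, Lemma~\ref{lem:sum} shows that $\|x^t-\bar x\|$ has a limit, and this limit must be $0$.

(c) If the run does not converge, then $\Delta_t\to0$ implies that its cluster points fill a nondegenerate interval, and some iterate lies in this interval. That iterate is stationary, so the run is constant from there on, a contradiction.

(d) By (b), we may assume that $D_1\cap D_2=\emptyset$. Then every stationary point $x$ lies in the open segment between $P_1x$ and $P_2x$. Choose orthonormal coordinates $x=(y,s)\in\R^{n-1}\times\R$ in which $P_1\bar x=(0,0)$ and $P_2\bar x=(0,\delta)$ with $\delta>0$. Then
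\[
D_1\subseteq\{s\le0\},\qquad D_2\subseteq\{s\ge\delta\},
\]
and $\delta$ is the distance between the two sets. The same argument gives $\|P_1x-P_2x\|=\delta$ at every stationary point $x=(y,s)$, which forces $0<s<\delta$. Hence there is a $c>0$ such that $s^t\in[c,\delta-c]$ for large $t$.

For such $t$, write $x^t-P_1x^t=(p_1,s^t+q_1)$ and $x^t-P_2x^t=(p_2,s^t-\delta-q_2)$, where $q_1,q_2\ge0$. The inequalities $\langle x^t-P_ix^t,P_ix^t-P_i\bar x\rangle\ge0$ imply
\[
\langle p_i,y^t\rangle\ge\|p_i\|^2+cq_i,\qquad i=1,2.
\]
Put $e_t:=\|p_1\|^2+\|p_2\|^2+q_1+q_2$. The stepsizes and the weights $\psi'(d_i^2(x^t))$ are bounded away from zero, so there is a $c'>0$ with
\[
\|y^{t+1}\|^2\le\|y^t\|^2-c'e_t+\Delta_t^2.
\]
By Lemma~\ref{lem:sum}, $\sum_te_t<\infty$ and $\|y^t\|$ converges. Since $\bar x$ is a cluster point, $y^t\to0$.

At the point $(0,s^t)$, the quantities corresponding to $p_i$ and $q_i$ vanish. The formula for $\nabla\Psi$ and the Lipschitz continuity of $\psi'$ therefore give
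\[
\Psi_s(y^t,s^t)=\Psi_s(0,s^t)+O(e_t).
\]
Suppose that the interval $I:=[\liminf s^t,\limsup s^t]$ is nondegenerate. All points of $\{0\}\times I$ are cluster points, so $\Psi_s(0,\cdot)=0$ on $I$. Consequently $\sum_{t:\,s^t\in I}|s^{t+1}-s^t|<\infty$. This is impossible, because $s^t$ crosses the middle third of $I$ infinitely often with steps that tend to zero.
\end{proof}

\section{A mechanism for nonconvergence}\label{sec4}

In all our examples, one coordinate $u$ of the iterates tends to zero. On the way it meets infinitely many barriers, which can be passed only when a second coordinate $z$ is alternately negative and positive. This section makes the picture precise.

Let $\lambda:=e^{2\pi}$ and $\ell>0$. The barriers form the set
\[
\J_\ell:=\bigcup_{k\in\mathbb Z}\left\{(u,z):\ |u|\in J_k,\ (-1)^kz\ge-\ell/2\right\},\qquad J_k:=e^{-k\pi}[e^{2\pi/3},e^{3\pi/4}].
\]

\begin{lemma}\label{lem:osc}
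Let $\{(u^t,z^t)\}\subset\R^2$ satisfy $u^0\ne0$, $u^t\to0$ and, for all $t$,
\begin{equation}\label{steps}
|u^{t+1}-u^t|\le|u^t|/5,\qquad |u^{t+1}|\ge|u^t|\ \text{ if }(u^t,z^t)\in\J_\ell.
\end{equation}
Then each of the inequalities $z^t<-\ell/2$ and $z^t>\ell/2$ holds for infinitely many $t$.
\end{lemma}
\begin{proof}
For large $k$, there is a last index $t$ with $|u^t|\ge\min J_k$. It satisfies $|u^{t+1}|<|u^t|\le\frac54|u^{t+1}|<\frac54\min J_k$. Since $\frac54<e^{\pi/12}$, we have $|u^t|\in J_k$, and \eqref{steps} forces $(-1)^kz^t<-\ell/2$. Different $k$ give different $t$ because the $J_k$ are disjoint.
\end{proof}

We call a function $F(u,z)$ {\em self-similar} if it is even in $u$, is $C^1$ where $u\ne0$, and satisfies $F(\lambda u,z)=\lambda^2F(u,z)$. The same term applies to functions of $u$ alone. Self-similar functions on $\R\times[-1,1]$ are normed by their $C^1$ norm on $[1,\lambda]\times[-1,1]$.

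\begin{definition}[{\bf Zigzag function}]
A self-similar function $F$ on $\R\times[-\ell,\ell]$ is a zigzag function of height $\ell$ if there is a $c>0$ such that, whenever $u\ne0$,
\begin{enumerate}[\rm(Z1)]
\item $F(u,z)\ge cu^2$;
\item $|F_u(u,z)|/|u|+\dist(-F_z(u,z),N_{[-\ell,\ell]}(z))/u^2\ge c$;
\item $uF_u(u,z)\le-cu^2$ if $(u,z)\in\J_\ell$.
\end{enumerate}
\end{definition}

By self-similarity, the zigzag functions of height $1$ form an open cone for the above norm. Also, $F$ is a zigzag function of height $\ell$ if and only if $(u,\zeta)\mapsto F(u,\ell\zeta)$ is one of height $1$. Our basic example is built from
\[
A(u):=u^2\left(\tfrac1{32}+|\sin(\log|u|)|^5\right),\qquad B(u):=u^2\sin^5(\log|u|),
\]
with $A(0)=B(0)=0$. These functions are $C^1$ on $\R$, and away from $0$ they are $C^4$ with bounded second derivatives.

\begin{lemma}\label{lem:model}
\begin{enumerate}[\rm(a)]
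\item $Z(u,z):=A(u)+zB(u)$ is a zigzag function of height $1$. So is $G(u,z):=Z(u,z)+\gamma u^2z^2$ for a sufficiently small $\gamma>0$, which we fix from now on.
\item Let $0<\kappa<L$. For all small $\eta>0$, the function $g:=\frac\kappa2u^2+\eta G$ is convex with $L$-Lipschitz gradient on $V_0:=(-1,1)\times(-3,3)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Property (Z1) is clear. Since $Z(e^{-\pi}u,-z)=e^{-2\pi}Z(u,z)$, it is enough to check (Z2) and (Z3) for $u=e^s$ with $s\in[0,\pi]$. There we have
\[
Z_u/u=\tfrac1{16}+(1+z)(2\sin s+5\cos s)\sin^4s,\qquad Z_z/u^2=\sin^5s.
\]
If $Z_u=0$, then $z>-1$ and $Z_z>0$, so that $-Z_z\notin N_{[-1,1]}(z)$. The left side of (Z2) is thus positive. It is also lower semicontinuous, so (Z2) follows by compactness. For $s\in[2\pi/3,3\pi/4]$, we have $\sin^4s\ge\frac14$ and $2\sin s+5\cos s\le\sqrt3-\frac52<-\frac34$. If also $z\ge-\frac12$, then $Z_u/u\le\frac1{16}-\frac3{32}<0$, which proves (Z3). The claim on $G$ follows by openness.

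(b) The function $g$ is $C^1$. At points of $V_0$ with $u\ne0$,
\begin{equation}\label{hessg}
g_{uu}=\kappa+O(\eta),\qquad g_{uz}=O(\eta|u|),\qquad g_{zz}=2\eta\gamma u^2.
\end{equation}
The determinant of the Hessian is $u^2(2\kappa\gamma\eta+O(\eta^2))$. For small $\eta$, both eigenvalues therefore lie in $(0,L)$, and the claim follows.
\end{proof}

We next give a local criterion for the case $C=\R^n$. We write $x=(u,z,w)$ when $n=3$, and omit $w$ when $n=2$. Let
\[
S:=\{x:\ u=0,\ |z|\le\ell,\ w=0\},\qquad S_\delta:=\{x:\ d_S(x)\le\delta\},\qquad\hat z:=P_{[-\ell,\ell]}(z).
\]
We say that a run {\em oscillates} if $d_S(x^t)\to0$ and the conclusion of Lemma~\ref{lem:osc} holds. Since $\Delta_t\to0$, every point of $S$ with $|z|\le\ell/2$ is then a cluster point.

\begin{proposition}[{\bf Criterion for oscillation}]\label{prop:crit}
Consider $\psi\in\Theta$ and a convex instance with $C=\R^n$, $n\in\{2,3\}$. Let $F$ be a zigzag function of height $\ell$ with $|F_u|\le|u|/(6\alpha_{\max})$. Suppose that:
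\begin{enumerate}[\rm(i)]
\item $\Psi$ equals a constant $\Psi_*$ on $S$, while $\Psi>\Psi_*$ and $\nabla\Psi\ne0$ at all points of $\{u=0\}\setminus S$ near $S$;
\item as $d_S(x)\to0$ with $u\ne0$,
\[
\Psi_u(x)=F_u(u,\hat z)+o(|u|),\qquad\Psi_z(x)\in F_z(u,\hat z)+N_{[-\ell,\ell]}(\hat z)+o(u^2).
\]
\end{enumerate}
Then for each $\delta>0$ there is a nonempty open set of initial points from which every run oscillates and has all its trial points in $S_\delta$.
\end{proposition}
\begin{proof}
Integrating the first relation in (ii) gives $\Psi(x)=\Psi(0,z,w)+F(u,\hat z)+o(u^2)$. By (i), (ii) and (Z1)--(Z3), we may shrink $\delta$ so that $\Psi>\Psi_*$ and $\nabla\Psi\ne0$ on $S_\delta\setminus S$, and so that, at points of $S_\delta$ with $u\ne0$,
\begin{equation}\label{barrier}
\alpha_{\max}|\Psi_u|\le|u|/5,\qquad u\Psi_u<0\ \text{ if }(u,z)\in\J_\ell.
\end{equation}
Then $\nabla\Psi=0$ on $S$, so there is a $\delta'\in(0,\delta/2)$ with $\alpha_{\max}\|\nabla\Psi\|\le\delta/2$ on $S_{\delta'}$. The set
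\[
\Omega:=\Big\{x:\ d_S(x)<\delta',\ \Psi(x)<\min_{\delta'\le d_S\le\delta}\Psi\Big\}
\]
is an open neighborhood of $S$. Consider a run with $x^0\in\Omega$ and $u^0\ne0$. If $x^t\in\Omega$, then its trial points lie in $S_\delta$, and $x^{t+1}\in\Omega$ because $\Psi(x^{t+1})\le\Psi(x^0)$. By Theorem~\ref{thm:YP}, all cluster points lie in $S$. Since \eqref{barrier} implies \eqref{steps}, Lemma~\ref{lem:osc} applies.
\end{proof}

\section{Nonconvergence with two sets and a constraint}\label{sec5}

In this section, $n=3$ and $\ell=1$. We place two sets at the same distance from $S$, so that $S$ is stationary for every penalty. The concavity of $\phi$ then cancels the term $\frac\kappa2u^2$ in Lemma~\ref{lem:model}(b) and exposes the zigzag function. An approximate cancellation is enough, which is why one instance can serve many penalties.

\begin{proposition}\label{prop:two}
Let $r,b,\Lambda>0$. There are compact convex sets $D_1,D_2\subset\R^3$ and numbers $\tau>0$ and $\delta_0\in(0,r)$ with the following property. Let $\delta\le\delta_0$ be an integer power of $\lambda$, let $C:=[-\delta,\delta]\times[-1,1]\times\{0\}$, and let $\psi\in\Theta$ satisfy
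\begin{equation}\label{quot}
\phi'(p)+\phi'(q)\le\Lambda,\qquad\left|\frac{\phi'(q)-\phi'(p)}{(p-q)(\phi'(p)+\phi'(q))}-b\right|\le\tau
\end{equation}
whenever $r-\delta\le q<r<p\le r+\delta$. Then $S$ is both the set of stationary points and the set of minimizers of \eqref{P}, and every run that starts in $C\setminus S$ oscillates.
\end{proposition}
\begin{proof}
Choose $a\in(0,\frac12)$ so small that $\kappa:=2a^2b$ satisfies $2\kappa r<1-a^2$. Take $g$ from Lemma~\ref{lem:model}(b) with $L=2\kappa$, and with $\eta$ so small that $\Lambda\eta|G_u|\le|u|/(6\alpha_{\max})$ for $|z|\le1$. Lemma~\ref{lem:real}, with $V=V_0$ and $K=\{0\}\times[-2,2]$, provides compact convex sets $D_1,D_2$ such that, near $K$,
\[
d_1(u,z,0)=r+au+g(u,z),\qquad d_2(u,z,0)=r-au+g(u,z).
\]
Choose $\delta_0$ so that these formulas and $|g|\le a|u|/2$ hold for $|u|\le2\delta_0$ and $|z|\le2$.

At a point of $C\setminus S$, one of $d_1,d_2$ lies in $[r-\delta,r)$ and the other in $(r,r+\delta]$. Put $\omega:=\phi'(d_1)+\phi'(d_2)\in(0,\Lambda]$. The quotient in \eqref{quot} is symmetric in $p$ and $q$, so $\phi'(d_1)-\phi'(d_2)=-2au\omega(b+\vartheta)$ for some $\vartheta\in[-\tau,\tau]$. Since $\kappa=2a^2b$, we obtain
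\begin{equation}\label{grad2}
\Psi_u=a(\phi'(d_1)-\phi'(d_2))+\omega g_u=\omega(\eta G_u-2a^2\vartheta u),\qquad\Psi_z=\omega\eta G_z.
\end{equation}
Now take $\tau$ small relative to $\eta$. Then \eqref{grad2}, (Z3) and the choice of $\eta$ give \eqref{barrier} on $C\setminus S$, while \eqref{grad2} and (Z2) rule out stationary points with $0<|u|<\delta$. If $|u|=\delta$, then $\sin(\log|u|)=0$, so $uG_u\ge u^2/16$ and $u\Psi_u>0$. These points are not stationary either.

Minimizers exist and are stationary, and $\Psi=2\phi(r)$ on $S$. Hence both sets equal $S$, and $d_S(x^t)\to0$ by Theorem~\ref{thm:YP}. Finally, $u^{t+1}=P_{[-\delta,\delta]}(u^t-\alpha_t\Psi_u(x^t))$, so \eqref{barrier} implies \eqref{steps}. Lemma~\ref{lem:osc} finishes the proof.
\end{proof}

We can now characterize the penalties for which the KL assumption is not needed.

\begin{theorem}\label{thm:penalty}
Let $\psi\in\Theta$. All runs on all convex instances converge if and only if $\phi$ is convex. If $\phi$ is not convex, then there are a rectangle $C$ and two compact convex sets in $\R^3$ such that a run converges only if it starts at a minimizer of \eqref{P}.
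\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{thm:pos}(a). If $\phi$ is not convex, then the locally Lipschitz function $\phi'$ is differentiable with $\phi''(r)<0$ at some $r>0$. Apply Proposition~\ref{prop:two} with $b=-\phi''(r)/(2\phi'(r))$ and $\Lambda=3\phi'(r)$. Since $q<r<p$ in \eqref{quot}, differentiability of $\phi'$ at $r$ implies \eqref{quot} for all small $\delta$.
\end{proof}

No approximation of the $\ell_0$ norm within $\Theta$ escapes this theorem. Indeed, if positive multiples of $\psi_k\in\Theta$ converge pointwise to the $\ell_0$ norm, then $\phi_k(1)>\frac12\phi_k(2)$ for large $k$. Since $\phi_k(0)=0$, such a $\phi_k$ is not convex.

The outer scheme of \cite[Algorithm~1]{YP}, with the logarithmic penalty, takes a sequence $\epsilon_k\downarrow0$ in $(0,1)$. For each $k$, it performs finitely many iterations of \GP{} (at least one) with $\psi=\psi_{\epsilon_k}$, starting from the last iterate of the previous stage. We call the concatenation of all these iterates a {\em continuation sequence}.

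\begin{theorem}[{\bf One instance for all $\epsilon$}]\label{thm:universal}
There are a rectangle $C\subset\R^3$, a segment $S^*\subset C$ and compact convex sets $D_1,D_2\subset\R^3$ such that the following hold.
\begin{enumerate}[\rm(a)]
\item For every $\epsilon\in(0,1)$, the set of minimizers of \eqref{P} with $\psi=\psi_\epsilon$ is $S^*$, and no run that starts in $C\setminus S^*$ converges.
\item No continuation sequence that starts in $C\setminus S^*$ converges.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:two} with $r=1$, $b=\frac12$ and $\Lambda=5$. For $\psi_\epsilon$ we have $\phi'(p)=2p/(p^2+\epsilon)$, and the quotient in \eqref{quot} equals
\[
\frac1{p+q}\cdot\frac{pq-\epsilon}{pq+\epsilon}.
\]
This tends to $\frac12$ as $(p,q,\epsilon)\to(1,1,0)$. We can therefore fix $\delta$ and $\epsilon_0\in(0,1)$ so that \eqref{quot} holds for all $\epsilon\in[0,\epsilon_0]$, where $\epsilon=0$ stands for $\phi(p)=\log p^2$. This proves (a), with $S^*=S$, for $\epsilon\le\epsilon_0$.

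Next, suppose that a continuation sequence with all $\epsilon_k\le\epsilon_0$ starts in $C\setminus S$ and converges to $\bar x$. Since $d_1$ and $d_2$ are positive on $C$, the gradients of the objectives have a common Lipschitz constant on $C$ and converge there uniformly to the gradient of $\log d_1^2+\log d_2^2$. By the descent lemma, all sufficiently small stepsizes pass the test in \eqref{alg}, so the stepsizes are bounded away from zero. Hence $\bar x$ is stationary for the limiting objective. Formula \eqref{grad2} is valid for that objective too, so $\bar x\in S$ and $u^t\to0$. But every step satisfies \eqref{steps}, and Lemma~\ref{lem:osc} contradicts the convergence of $z^t$.

Finally, multiply all the sets by $R:=\epsilon_0^{-1/2}>1$. Dividing a run of the new instance by $R$ gives a run of the old one, with $\epsilon$ and the stepsizes divided by $R^2$ and with $\sigma$ multiplied by $R^2$. Thus (a) and (b) hold as stated, with $S^*=RS$.
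\end{proof}

\section{Nonconvergence when $C=\R^n$}\label{sec6}

By Theorem~\ref{thm:pos}, an unconstrained example needs $m\ge3$ and $n\ge2$. In Sections~\ref{sec61} and \ref{sec62}, the penalty $\psi\in\Theta$ is smooth on $(0,\infty)$ and $\phi$ is not convex. The continuous function
\[
-r\phi''(r)/\phi'(r)=-1-2r^2\psi''(r^2)/\psi'(r^2)
\]
then tends to $-1$ as $r\downarrow0$ and is positive somewhere. We can therefore fix $r>0$ such that
\begin{equation}\label{kappa}
\mu:=\phi'(r)>0,\qquad\phi''(r)=-\mu\kappa\quad\text{with }0<\kappa<1/r.
\end{equation}

\subsection{Three sets in $\R^3$}\label{sec61}

\begin{proposition}\label{prop:33}
Let $\psi\in\Theta$ be smooth on $(0,\infty)$ with $\phi$ not convex, and let $C=\R^3$. There are three compact convex sets for which the hypotheses of Proposition~\ref{prop:crit} hold.
\end{proposition}
\begin{proof}
Let $\ell=1$. Choose $R>r$ with $\kappa<1/R<3\kappa$, and put $\kappa_0:=(3\kappa-1/R)/2\in(0,\kappa)$. Let $D_1,D_2$ be the two sets
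\[
\left\{\left(\pm\tfrac{\sqrt3}2R,\ z,\ \tfrac12R\right):\ |z|\le1\right\}+{\bf B}(0,R-r).
\]
Take $g=\frac{\kappa_0}2u^2+\eta G$ from Lemma~\ref{lem:model}(b) with $L=\kappa$. Let $D_3$ be the set that Lemma~\ref{lem:real} assigns to $f=r+g$ and $K=\{0\}\times[-2,2]$.

Near $S$, we can write $\phi(d_1)+\phi(d_2)=\Phi(u,w,(z-\hat z)^2)$, where $\Phi$ is smooth, is even in $u$, and has a positive derivative $\Phi_3$ in its last argument. At the origin, the gradients of $d_1,d_2$ in $(u,w)$ are $\nu=(\mp\frac{\sqrt3}2,-\frac12)$, and the Hessians of $\phi(d_1),\phi(d_2)$ in $(u,w)$ are $-\mu\kappa\nu\nu^T+\frac\mu R(I-\nu\nu^T)$. Hence, at the origin,
\[
\Phi_w=-\mu,\qquad\Phi_{uu}=-\mu\kappa_0,\qquad\Phi_{ww}=\frac{3\mu}{2R}-\frac{\mu\kappa}2.
\]
On $\{u=0\}$ near $S$, we have $d_3=r+w$. At $w=0$, the function $\Phi(0,w,0)+\phi(r+w)$ has zero derivative and second derivative $\frac32\mu(1/R-\kappa)>0$. Together with $\Phi_3>0$, this proves (i).

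We have $g_u=O(|u|)$ and $g_z=O(u^2)$. The point $(u',z')$ given by \eqref{foot} thus satisfies $u'-u=O(|wu|)$ and $z'-z=O(|w|u^2)$. By \eqref{dD} and \eqref{hessg},
\[
(d_3)_u=g_u(u,z)+O(|wu|),\qquad(d_3)_z=g_z(u,z)+O(|w|u^2).
\]
Since $\Phi$ is even in $u$, we also have $\Phi_u=-\mu\kappa_0u+o(|u|)$ as $d_S(x)\to0$. Consequently,
\[
\Psi_u=\mu\eta G_u(u,\hat z)+o(|u|),\qquad\Psi_z=\mu\eta G_z(u,\hat z)+2(z-\hat z)\Phi_3+o(u^2).
\]
This is (ii) with $F=\mu\eta G$, and $F_u$ obeys the required bound if $\eta$ is small.
\end{proof}

\subsection{Four sets in the plane}\label{sec62}

The boundary of a planar convex set is a curve and has no room for a zigzag. We instead place $S$ along a {\em normal} to the set, and use the way a perturbation of the boundary propagates along that normal.

In the rest of the paper, $x=(u,z)$. We write $h\simeq\tilde h$ if $h=\tilde h$ on $\{u=0\}$ and
\[
(h-\tilde h)_u=O(u^2),\qquad(h-\tilde h)_z=O(|u|^3)
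\]
on a neighborhood of the origin. These neighborhoods will not depend on the small parameter $\ell$, because $\mathcal N$ in Lemma~\ref{lem:real} does not depend on $f$. A smooth function and its second-order Taylor polynomial in $u$ are related by $\simeq$.

Let $v$ be self-similar and $C^4$ on $\R\setminus\{0\}$, with $0\le v''\le L$ there. For $|z|\le1/(2L)$, the equation $u=\xi+zv'(\xi)$ has a unique solution $\xi$, and we put
\[
\T v(u,z):=v(\xi)+\tfrac z2v'(\xi)^2.
\]
This is the classical solution by characteristics of a Hamilton--Jacobi equation. It is self-similar, and differentiation gives
\begin{equation}\label{HJ}
\T v(u,0)=v(u),\qquad(\T v)_u=v'(\xi),\qquad(\T v)_z=-\tfrac12v'(\xi)^2.
\end{equation}

\begin{lemma}\label{lem:ray}
Let $v$ be as above, let $0<\rho<1/L$, and suppose that $\phi$ is smooth near $\rho$. Let $D(\rho,v)$ be the set that Lemma~\ref{lem:real} assigns to $f=\rho+v$ and $K=\{0\}$. Then
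\[
\phi(d_{D(\rho,v)})\simeq\phi(\rho+z)+\phi'(\rho+z)\,\T v(u,z).
\]
\end{lemma}
\begin{proof}
The solution $u'$ of \eqref{foot} is $O(|u|)$ and satisfies $u=u'+zv'(u')+O(|u|^3)$. Hence $u'=\xi+O(|u|^3)$. By \eqref{dD} and \eqref{HJ}, the distance function $d$ satisfies
\[
d=\rho+z+\T v+O(u^4),\qquad d_u=(\T v)_u+O(|u|^3),\qquad d_z=1+(\T v)_z+O(u^4).
\]
It remains to multiply $d_u$ and $d_z$ by $\phi'(d)=\phi'(\rho+z)+\phi''(\rho+z)\T v+O(u^4)$.
\end{proof}

We need two more functions. The first is $H(u):=-\frac1u\int_0^uB$, with $H(0)=0$. It is self-similar and smooth away from $0$, and
\begin{equation}\label{H}
H+uH'=-B.
\end{equation}
The second is $W_\ell(z)$, equal to $\exp(-1/(z^2-\ell^2))$ if $z^2>\ell^2$ and to $0$ otherwise. It is smooth in $(\ell,z)$.

\begin{lemma}\label{lem:planar}
Suppose that for all small $\ell>0$ we are given a penalty in $\Theta$ and a convex instance with $C=\R^2$ such that
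\[
\Psi\simeq{\rm const}+W_\ell(z)+F^\ell(u,z)
\]
on a fixed neighborhood of the origin, with $F^\ell$ self-similar. Suppose also that $(u,\zeta)\mapsto\ell^{-1}F^\ell(u,\ell\zeta)$ converges in norm, as $\ell\downarrow0$, to a zigzag function of height $1$. Then the hypotheses of Proposition~\ref{prop:crit} hold for small $\ell$. The same is true if the displayed relation holds for a fixed positive multiple of $\Psi$.
\end{lemma}
\begin{proof}
For small $\ell$, the neighborhood contains $S$ in its interior. By openness, the restriction $F$ of $F^\ell$ to $|z|\le\ell$ is a zigzag function, and $F_u=O(\ell|u|)$. Condition (i) follows from the form of $W_\ell$. For (ii), note that $W_\ell'(z)\in N_{[-\ell,\ell]}(\hat z)$. Moreover, $F^\ell_u/u$ and $F^\ell_z/u^2$ are continuous in $z$ uniformly in $u\ne0$, by self-similarity, so $z$ may be replaced by $\hat z$. A fixed positive factor affects none of these arguments.
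\end{proof}

\begin{proposition}\label{prop:24}
Let $\psi\in\Theta$ be smooth on $(0,\infty)$ with $\phi$ not convex, and let $C=\R^2$. There are four compact convex sets for which the hypotheses of Proposition~\ref{prop:crit} hold.
\end{proposition}
\begin{proof}
With $r,\mu,\kappa$ as in \eqref{kappa}, fix $L\in(\kappa,1/r)$. Fix $\eta>0$ so small that
\[
v_\pm:=\tfrac\kappa2u^2\pm\eta H+\ell\eta\kappa A
\]
satisfy $0<v_\pm''<L$ for $u\ne0$ and $|\ell|\le1$. Let $D_1:=D(r,v_+)$, and let $D_2$ be the image of $D(r,v_-)$ under $z\mapsto-z$.

The other two sets serve to make $\Psi$ constant on $S$. Define $f$ near $0$ by
\begin{equation}\label{f4}
2\phi(f(z))=4\phi(r)-\phi(r+z)-\phi(r-z)+W_\ell(z).
\end{equation}
Then $f$ is smooth in $(\ell,z)$, with $f(0)=r$, $f'(0)=0$ and $f''(0)=\kappa$. Thus $0<f''<L$ on a fixed interval around $0$ for all small $\ell$. Lemma~\ref{lem:real}, with the coordinates exchanged, gives a set $D_3$ with $d_3(0,z)=f(z)$. Let $D_4$ be its image under $u\mapsto-u$. Since $\|\nabla d_3\|=1$, we have $\nabla^2d_3\,\nabla d_3=0$, which gives $(d_3)_{uu}=f''f'^2/(1-f'^2)$ on $\{u=0\}$. Therefore
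\begin{equation}\label{Q}
\phi(d_3)+\phi(d_4)\simeq2\phi(f(z))+Q(z)u^2,\qquad Q:=\phi''(f)(1-f'^2)+\phi'(f)\frac{f''f'^2}{1-f'^2}.
\end{equation}
Here $Q(0)=-\mu\kappa$. Every term of $Q'$ contains a factor $f'$, so $Q'(z)=O(|z|)$ uniformly in $\ell$.

By Lemma~\ref{lem:ray}, \eqref{f4} and \eqref{Q}, we have $\Psi\simeq4\phi(r)+W_\ell+F^\ell$, where
\[
F^\ell(u,z):=\Big[\phi'(r+z)\T v_+(u,z)+\phi'(r-z)\T v_-(u,-z)-\mu\kappa u^2\Big]+(Q(z)-Q(0))u^2.
\]
Substitute $z=\ell\zeta$. The last term then has norm $O(\ell^2)$. The bracket becomes a $C^2$ function of $(\ell,u,\zeta)$ for $u\ne0$ and small $|\ell|$, and it vanishes at $\ell=0$. By \eqref{HJ} and \eqref{H}, its derivative in $\ell$ at $\ell=0$ is
\begin{align*}
2\mu\kappa\eta A-\zeta\Big(\mu\kappa(v_+-v_-)+\frac\mu2\big((v_+')^2-(v_-')^2\big)\Big)
&=2\mu\kappa\eta\big(A-\zeta(H+uH')\big)\\
&=2\mu\kappa\eta Z(u,\zeta).
\end{align*}
Hence $\ell^{-1}F^\ell(u,\ell\zeta)\to2\mu\kappa\eta Z$ in norm, and Lemma~\ref{lem:planar} applies.
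\end{proof}

In the examples in $\R^3$, the distances $d_i(x^t)$ converge. In this one they do not, and we can use that to make the feasible subsystem itself oscillate.

\begin{corollary}\label{cor:mfs}
Let $\psi=\psi_\epsilon$ for a given $\epsilon>0$. There are compact convex sets $C,D_1,\ldots,D_{21}\subset\R^2$, not all distinct, a number $c>0$ and a nonempty open set of initial points with the following property. In every run from this set, infinitely many iterates solve the MFS$_C$ problem, whose optimal value is $1$, and infinitely many iterates are at distance at least $c$ from every $D_i$.
\end{corollary}
\begin{proof}
Take $r=\sqrt{3\epsilon}$, so that $\kappa=1/(2r)$ and $\mu\kappa=1/(4\epsilon)$. Repeat the preceding construction after subtracting $\frac15\phi([z]_+)$ from the right side of \eqref{f4}. The new $f$ is $C^1$ and consists of two smooth branches. Since $\phi''(0)=2/\epsilon$, it satisfies $f'(0)=0$, $f''(0-)=\kappa$ and $f''(0+)=\kappa/5$. Thus Lemma~\ref{lem:real} still applies. The solution of \eqref{foot} has the sign of $z$, so on each halfplane $\pm z\ge0$ the function $d_3$ is given by the corresponding smooth branch. Hence \eqref{Q} remains valid, with $Q$ of class $C^1$, $Q(0)=-\mu\kappa$ and $Q'(z)=O(|z|)$.

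Take five copies of each of the four sets, and add $D_{21}:=[-1,1]\times[-1,0]$, whose distance function near the origin is $[z]_+$. Then $\frac15\Psi\simeq4\phi(r)+W_\ell+F^\ell$ as before, so Proposition~\ref{prop:crit} applies for small $\ell$. Let $C:=S_\delta$, with $\delta$ so small that $C$ lies in $(-1,1)^2$ and meets none of the first twenty sets. All trial points of the unconstrained runs lie in $C$, so the constraint does not change these runs. An iterate with $z^t<-\ell/2$ lies in $D_{21}$ and is therefore optimal. The iterates with $z^t>\ell/2$ stay a fixed distance away from all the sets.
\end{proof}

\subsection{Three sets in the plane, and the threshold in $n$ and $m$}\label{sec63}

The preceding construction needed two freely chosen functions of $u$, supplied by $D_1$ and $D_2$. If the penalty supplies one of them, three sets are enough.

\begin{proposition}\label{prop:23}
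Let $C=\R^2$. There are a penalty $\psi\in\Theta$ and three compact convex sets for which the hypotheses of Proposition~\ref{prop:crit} hold.
\end{proposition}
\begin{proof}
Fix $\eta>0$ so small that $v:=\frac12u^2+\eta H$ satisfies $0\le v''\le\frac54$ and that $Z(u,\zeta)-\frac\eta2\zeta H'(u)^2$ is a zigzag function. Put
\[
p(z):=1-z-z^2,\qquad E(u):=-v(u)-\tfrac12u^2+\ell\eta A(u),
\]
and define $f$ by $f(0)=\frac12$ and $f'=-p/\sqrt{1+p^2}$.

Let $D_1:=D(\frac34,v)$ and $D_2:=\{-1\}\times[-1,1]$, so that $d_2=1+u$ near the origin. Since $f'(0)^2=\frac12$ and $f''(0)=2^{-3/2}$, Lemma~\ref{lem:real} applies to $f$ near $0$ with $L=\frac12$. After exchanging the coordinates and reflecting in $u$, it gives a set $D_3$ with
\[
d_3(0,z)=f(z),\qquad\nabla d_3(0,z)=-(1,p(z))/\sqrt{1+p(z)^2}.
\]

We prescribe $\phi'$ on small fixed intervals around $\frac12$, $\frac34$ and $1$ by
\[
\phi'(f(z))=\sqrt{1+p(z)^2},\qquad\phi'(\tfrac34+z)=p(z)+W_\ell'(z),\qquad\phi'(1+u)=1+E'(u).
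\]
At these three points, $\phi'(\rho)/\rho$ takes the decreasing values $2\sqrt2$, $\frac43$ and $1$. Moreover, $\phi''(\frac12)=1<2\sqrt2$, $\phi''(\frac34)=-1$, and $E''$ is bounded and negative for $u\ne0$ and small $\ell$. If the intervals are short, then $\phi'(\rho)/\rho$ is therefore positive, Lipschitz and decreasing on their union, for all small $\ell$. Extend it linearly between the intervals and by constants outside them. Then $\psi(0)=0$ and $\psi'(\rho^2):=\phi'(\rho)/(2\rho)$ define a penalty $\psi\in\Theta$.

The function $\Phi:=\phi(d_3)$ is smooth near the origin, and $\nabla\Phi(0,z)=-(1,p(z))$. Thus $\Phi_{uz}=0$ and $\Phi_{zz}=-p'$ on $\{u=0\}$. Because $\nabla^2d_3\,\nabla d_3=0$, the vector $\nabla d_3$ is an eigenvector of this diagonal Hessian. Both of its entries are nonzero, so $\Phi_{uu}=-p'$ as well. We obtain
\[
\phi(d_3)\simeq\Phi(0,z)-u-\tfrac12p'(z)u^2,\qquad\phi(d_2)=\phi(1)+u+E(u).
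\]
Adding the expansion of $\phi(d_1)$ from Lemma~\ref{lem:ray} gives $\Psi\simeq{\rm const}+W_\ell+F^\ell$, where
\[
F^\ell(u,z):=(p(z)+W_\ell'(z))\,\T v(u,z)-v(u)+zu^2+\ell\eta A(u).
\]
For $z=\ell\zeta$ with $|\zeta|\le1$, the term $W_\ell'$ vanishes. What remains is a $C^2$ function of $(\ell,u,\zeta)$ for $u\ne0$, and it is zero at $\ell=0$. By \eqref{HJ} and \eqref{H}, its derivative in $\ell$ at $\ell=0$ is
\[
\eta A+\zeta\left(u^2-v-\tfrac12v'^2\right)=\eta\left(Z(u,\zeta)-\tfrac\eta2\zeta H'(u)^2\right).
\]
This is a zigzag function, so Lemma~\ref{lem:planar} applies.
\end{proof}

Combining the three constructions with Section~\ref{sec3} gives the threshold.

\begin{theorem}\label{thm:size}
Let $n,m\ge1$, and consider convex instances with $C=\R^n$ and $m$ sets $D_i$.
\begin{enumerate}[\rm(a)]
\item All runs converge, for all such instances and all $\psi\in\Theta$, if and only if $n=1$ or $m\le2$.
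\item Let $\psi\in\Theta$ be smooth on $(0,\infty)$ with $\phi$ not convex; for example, $\psi=\psi_\epsilon$. If $n\ge2$, $m\ge3$ and $(n,m)\ne(2,3)$, then convergence fails for this $\psi$ on some such instance.
\end{enumerate}
In each case of failure, the sets $D_i$ can be taken compact, and no run from a certain nonempty open set of initial points converges.
\end{theorem}
\begin{proof}
Convergence for $n=1$ or $m\le2$ follows from Theorem~\ref{thm:pos}. Propositions~\ref{prop:33}, \ref{prop:24} and \ref{prop:23}, together with Proposition~\ref{prop:crit}, give the required examples for $(n,m)=(3,3)$, $(2,4)$ and $(2,3)$, respectively.

To increase $m$, add closed balls that contain $S_\delta$ in their interior. They change neither $\Psi$ nor $\nabla\Psi$ at any trial point. To increase $n$ by $j$, replace each $D_i$ by $D_i\times[-1,1]^j$ and start with the new coordinates in $(-1,1)^j$. These coordinates never move, and the others behave as before.
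\end{proof}

The penalty in Proposition~\ref{prop:23} is not smooth. We do not know whether three convex sets in the plane can produce a nonconvergent run for the logarithmic penalty.

\end{document}
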